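# The Nearest Fair Population: Cantor Measures in Wasserstein Fairness Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein projection audit moves a sample to the nearest population that meets a fairness tolerance and a utility threshold. We ask what that population looks like when fairness means approximate strong demographic parity. Projections defined by finitely many moments can be taken to have finite support. We show that this one cannot. For any pair of smooth propensity scores that cross at an oblique angle, any small tolerance and any sample size of at least four, the projection has a Cantor component on a set of samples of positive measure. The shadow price of fairness is governed by a devil's staircase. As a consequence, no finite-dimensional program built from elementary functions represents the test statistic, even for logistic regression with four observations. For logistic scores and affine utility, we also prove that some projection always has Hausdorff dimension zero, and that orthogonal coefficient vectors restore finite support and a finite formula.

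## 1. Introduction

Optimal transport gives an auditor two things. The cost of moving the observed individuals until a policy becomes fair is a test statistic. The population obtained by moving them explains that statistic, because it shows who would have to change and by how much. When fairness is described by finitely many moments, both objects are finite: the cost has a low-dimensional dual, and each individual needs only a few destinations.

Chen, Tan, Blanchet and Qin (2025) apply this approach to a richer criterion. They require the *distributions* of two propensity scores to be within $\epsilon$ of each other, and expected utility to be at least $r$. Their analysis concerns the value of the projection. We ask about its minimizer.

> *Is the nearest fair population to a finite sample again finite?*

The answer is no, and the failure is not confined to a null set of samples.

### 1.1. Overview of the Results

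Since only the distributions of the two scores are compared, an individual with scores $(u,v)$ can be offset by one with scores $(v,w)$, who can be offset by a third, and so on. A fair population is therefore organized in chains, and a chain need not close.

Four individuals suffice to exploit this. Two of them have scores close to $(u,v)$, and a third has scores close to $(v,u)$. In the optimal population, the third offsets a fraction $\rho$ of one partner and a fraction $1-\rho$ of the other. Along the chain, the partners alternate according to a circle rotation by $\rho$. The remaining mass, together with the fourth individual, uses up the tolerance $\epsilon$. Thus $\rho$ is set by a continuous budget and not by a ratio of counts. When $\rho$ is irrational, three individuals are spread over Cantor sets.

We prove four results. (1) For general smooth scores, the projection is unique and has a Cantor component with positive probability. (2) The statistic is not a piecewise smooth function of $\epsilon$, which rules out finite formulas. (3) For suitable fixed populations, the Cantor component is almost surely present at every large sample size. (4) For logistic scores and affine utility, dimension zero is always attainable, and the orthogonal case is finite.

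### 1.2. Related Work

Inference by Wasserstein projection originates with Blanchet, Kang and Murthy (2019). It was applied to fairness by Taskesen et al. (2021) and Si et al. (2021), and refined by Lin et al. (2024). These papers impose finitely many moment conditions. Si et al. (2020) allow infinitely many and study convergence rates. Strong demographic parity is due to Jiang et al. (2020). They change the scores and keep the population, which leads to a one-dimensional barycenter problem. Here the scores are fixed, and moving one individual changes both.

The closest results on optimal distributions assert sparsity. A worst-case expectation over a Wasserstein ball around $N$ points, if attained, is attained on $N+1$ points (Gao and Kleywegt, 2023; Yue, Kuhn and Wiesemann, 2022). Sparsity also survives some infinite families of constraints, such as those of discrete barycenters (Anderes, Borgwardt and Miller, 2016). Friesecke (2019) uses a Frenkel–Kontorova cost to force mass splitting in multi-marginal transport on a finite space.

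Our tools come from the theory of ground states. Rotations and Cantor sets in minimizing chains are the subject of Aubry–Mather theory (Mather, 1982; Aubry and Le Daeron, 1983). Bernard and Buffoni (2007) relate that theory to transport with equal marginals. Devil's staircases for repelling particles appear in Bak and Bruinsma (1982) and Aubry (1983), and in ergodic optimization in Bousch (2000). We borrow the ordering and frequency-locking ideas of this literature, and the potential of Mañé (1997). Our dimension theorem is an analogue of a theorem of MacKay (1987), proved with an entropy identity in the spirit of Feng and Hu (2009). What is new is that a fairness projection produces these structures from equally weighted data, for essentially arbitrary smooth scores and with positive probability.

### 1.3. Notations

We write $\|\cdot\|$ for the Euclidean norm, $D$ for the derivative and $\partial e$ for the subdifferential of a convex function $e$. The $p$-Wasserstein distance is $\mathcal W_p$. A *Cantor measure* is a non-atomic measure whose support is compact, perfect and totally disconnected. The constant $C$ may change from line to line.

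## 2. Problem Setup and Preliminaries

### 2.1. Utility and Approximate Strong Demographic Parity

Let $\mathcal X\subset\mathbb R^d$ be the covariate space, and let $\pi=(\pi_0,\pi_1):\mathcal X\to[0,1]^2$ collect the propensity scores of the two groups. Let $M(x)$ be the expected utility of the policy at $x$. All are Borel. The disparity of a covariate distribution $Q$ is
$$\mathcal D(Q)=\int_0^1|Q(\pi_1>\tau)-Q(\pi_0>\tau)|\,d\tau .$$
This is the $\mathcal W_1$ distance between the laws of the two scores. For every $\alpha$-Lipschitz function $f$,
$$\mathbb E_Q[f(\pi_0)-f(\pi_1)]=\int f'(\tau)\{Q(\pi_0>\tau)-Q(\pi_1>\tau)\}\,d\tau\le\alpha\mathcal D(Q).\tag{1}$$

### 2.2. The Wasserstein Projection

For the empirical measure $\hat P_N$ of $N$ covariates, Chen et al. (2025) define
$$\mathcal R_{r,\epsilon}(\hat P_N)=\inf\big\{\mathcal W_2(Q,\hat P_N)^2:\ \mathbb E_QM\ge r,\ \mathcal D(Q)\le\epsilon\big\}.\tag{P}$$
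We call a minimizer a *projection*. Their Theorem 3.1 equates (P) with
$$\sup_{\zeta,\alpha\ge0}\Big\{\zeta r-\alpha\epsilon+\frac1N\sum_{i}\min_x\big[\|x-X_i\|^2+\alpha|\pi_1(x)-\pi_0(x)|-\zeta M(x)\big]\Big\}.\tag{2}$$
The derivation uses the identity $\mathcal D(Q)=\mathbb E_Q|\pi_1-\pi_0|$, but in general only "$\le$" holds. For two individuals with scores $(\frac14,\frac34)$ and $(\frac34,\frac14)$, the two sides are $0$ and $\frac12$. Formula (2) is thus dual to a more restrictive problem. We study (P) as defined, and we will see that no other finite formula can replace (2).

## 3. The Structure of the Nearest Fair Population

### 3.1. Cantor Projections

**Assumption 3.1.** There is an interior point $x_*$ of $\mathcal X$, near which $\pi$ is $C^2$ and $M$ is continuous, such that:

(i) $\pi_0(x_*)=\pi_1(x_*)$ and $M(x_*)>r$;

(ii) $D\pi_0(x_*)$ and $D\pi_1(x_*)$ are linearly independent, and their inner product $g$ is nonzero.

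Part (i) is a strict form of the feasibility assumption of Chen et al. (2025). Part (ii) excludes only parallel and orthogonal gradients.

**Theorem 3.1 (Cantor Projections).** *Let Assumption 3.1 hold and let $O$ be a neighborhood of $x_*$. There is $\epsilon_0>0$ with the following property. For every $\epsilon\in(0,\epsilon_0)$ and $N\ge4$, there is a set of samples in $O^N$, of positive Lebesgue measure, for which the projection is unique and consists of at most $N-1$ atoms and a Cantor measure of mass $2/N$.*

The event in the theorem has positive probability under every population with a density that is positive near $x_*$.

### 3.2. Impossibility of a Finite Dual

**Theorem 3.2 (No Finite Formula).** *Let Assumption 3.1 hold and let $N\ge4$. For every sample in some nonempty open set, there is a set of tolerances of positive Lebesgue measure near none of which $\epsilon\mapsto\mathcal R_{r,\epsilon}(\hat P_N)$ is $C^2$. In particular, this function is not definable in any o-minimal expansion of the real field.*

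The last assertion follows because a definable function of one variable is $C^2$ outside a finite set (van den Dries, 1998). By Wilkie (1996), the real field with exponentiation is o-minimal. Its definable functions include everything obtained by finitely many uses of real constants, arithmetic, $\exp$, $\log$, comparisons, and suprema or infima over real variables.

Hence no finite-dimensional program written with these operations, convex or not, has value $\mathcal R_{r,\epsilon}$ for all $\epsilon$. The program may even depend on the sample. For logistic scores on $\mathbb R^d$ and affine utility, (2) is such a program.

### 3.3. Persistence in Large Samples

**Theorem 3.3 (Persistence).** *Let Assumption 3.1 hold with $g<0$. There are a population $P$ and a tolerance $\epsilon>0$ such that the following holds almost surely under i.i.d. sampling. For all large $N$, the projection is unique and has a Cantor component, whose mass tends to $1/3$.*

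### 3.4. Logistic Scores

We next bound how irregular the projection needs to be.

**Assumption 3.2.** We have $\mathcal X=\mathbb R^d$ and $\pi_a(x)=\sigma(\theta_a^Tx+b_a)$, where $\sigma$ is the logistic function and $\theta_0,\theta_1$ are linearly independent. The utility $M$ is affine, $\epsilon\ge0$, and (P) is feasible.

Write $U_i=\theta_0^TX_i+b_0$ and $V_i=\theta_1^TX_i+b_1$ for the logits. The *sorted sample* replaces $(U_i,V_i)$ by the order statistics $(U_{(i)},V_{(i)})$. It keeps the component of $X_i$ orthogonal to $\theta_0$ and $\theta_1$.

**Theorem 3.4 (Dimension Zero).** *Under Assumption 3.2, the following hold for every sample.*

*(i) Some projection is concentrated on a set of Hausdorff dimension zero.*

*(ii) If $\theta_0^T\theta_1=0$, some projection has finite support. If in addition $\epsilon>0$ and Assumption 3.1(i) holds, then $\mathcal R_{r,\epsilon}(\hat P_N)$ equals (2) evaluated at the sorted sample.*

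Under Assumptions 3.1(i) and 3.2 we therefore have a dichotomy. Finitely supported projections exist for all samples and all $\epsilon>0$ if and only if $\theta_0^T\theta_1=0$. The same condition decides whether a finite formula exists.

## 4. Discussion

Comparing score distributions, in place of finitely many moments, makes the projection an infinite problem even for a finite sample. The cause is the fairness constraint, since the utility constraint is slack in our constructions.

The results concern exact solutions and do not obstruct numerical approximation. The probability in Theorem 3.1 may be small, and the population in Theorem 3.3 is specially constructed. We leave open how often Cantor components occur in large samples under the null hypothesis, and whether they have positive probability when $\epsilon=0$.

## Appendix A. Proofs

### A.1. Proof of Theorem 3.1

Let $G=\begin{pmatrix}g_0&g\\g&g_1\end{pmatrix}$ be the Gram matrix of the two gradients at $x_*$. Put
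$$c(y)=y^TG^{-1}y,\qquad\varsigma=\operatorname{sgn}g,\qquad\mathsf e_0=\mathsf e_2=0,\qquad\mathsf e_1=(1,-\varsigma).$$
A triple $C_0,C_1,C_2\in C^2(\mathbb R^2)$ is *$\delta$-quadratic* if each $\phi_i=C_i-c(\cdot-\mathsf e_i)$ satisfies
$$|\phi_i(0)|+\sup\|D\phi_i\|+\sup\|D^2\phi_i\|\le\delta .$$

A *chain plan of frequency $\rho$* consists of measures $\gamma_0,\gamma_1$ on pairs $(s,t)$ and $\gamma_2$ on pairs $(t,s)$, of masses $1-\rho$, $\rho$ and $1$. Each of $s$ and $t$ must have the same law under $\gamma_0+\gamma_1$ as under $\gamma_2$. Let $e(\rho)$ be the infimum of $\sum_i\int C_i\,d\gamma_i$ over such plans. The function $e$ is convex. The next proposition is proved in Section A.2.

**Proposition A.1.** *There are $\delta_0,L,h_*,\bar\rho>0$ and $\vartheta\in(0,1)$, depending only on $G$, such that every $\delta_0$-quadratic triple has the following properties. Put $\mathcal I=[\bar\rho/3,2\bar\rho/3]$.*

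*(a) For $0<\rho\le\bar\rho$, the optimal plan is unique and is supported in the ball of radius $L$. Its three measures have finite support if $\rho$ is rational. Otherwise they are Cantor measures whose supports have dimension zero.*

*(b) The function $e$ is strictly convex on $[0,\bar\rho]$, and $\partial e(\rho)\subset[h_*/2,2h_*]$ for $\rho\in\mathcal I$.*

*(c) On $(0,\bar\rho)$, the measure $e''$ is concentrated on the rationals. Those with reduced denominator at least $k$ carry total mass at most $L\vartheta^k$.*

*(d) For $\rho\in\mathcal I$ and $h\in\partial e(\rho)$, there are $L$-Lipschitz functions $F_0,H_0$ vanishing at $0$, and constants $\psi_i$ with $\psi_1-\psi_0=h$, such that*
$$C_\omega(s,t)+F_0(s)-H_0(t)\ge\psi_\omega\quad(\omega=0,1),\qquad C_2(t,s)+H_0(t)-F_0(s)\ge\psi_2 .$$
*Equality holds on the supports of the optimal plan.*

By (a), the constants $\psi_i$ are bounded in terms of $G$.

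**Step 1: the sample.** Subtract $\pi_0(x_*)$ from both scores. For $X$ near $x_*$ and $y$ near $0$, let
$$c_X(y)=\min\{\|x-X\|^2:\pi(x)=y\}.$$
By the implicit function theorem applied to the Lagrange conditions, the minimizer is unique, and both it and its multiplier $D_yc_X$ are $C^1$ in $(X,y)$. The function $c_X$ and its gradient vanish at $\pi(X)$. Its Hessian tends to $2G^{-1}$ as $(X,y)\to(x_*,0)$. We may therefore describe a destination by its scores.

We choose constants in this order:

1. a large $K$, and a radius $R$ that is a large multiple of $K$;
2. a small $\delta_1$, and a small neighborhood $O'\subset O$ of $x_*$ near whose closure $M>r$;
3. a small $\ell$;
4. a small $\eta$, with $R\eta<\ell/4$.

Put $y_0=y_1=(4\ell,0)$ and $y_2=(0,4\ell)$. Put $\bar{\mathsf e}_0=\bar{\mathsf e}_2=0$ and $\bar{\mathsf e}_1=\mathsf e_1+(h_*/K,0)$. The sample lies in $O'$ and contains points $X_0,X_1,X_2$ with
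$$\|\eta^{-1}(\pi(X_i)-y_i)-\bar{\mathsf e}_i\|<\delta_1 .$$
Their multiplicities satisfy $n_0,n_1\ge n_2\ge1$. All multiplicities equal one if $g>0$.

The other sample points are called *free*, and there is at least one. Their scores are within $\ell/4$ of $(3\ell,2\ell)$, with one exception: if $g>0$, the first free point has scores within $\ell/4$ of $(-\ell,2\ell)$.

Set $C_i(y)=\eta^{-2}c_{X_i}(y_i+\eta y)$. On the ball of radius $2R$, the difference $C_i-c(\cdot-\bar{\mathsf e}_i)$ is as small in $C^2$ as we wish. Cutting this difference off outside the ball of radius $R$ extends the $C_i$ to a $\delta_0$-quadratic triple.

**Step 2: the frequency.** For $\beta\in[K/4,4K]$ and $\omega\in\{0,1\}$, define
$$\Lambda_\omega(\beta)=\min_{s,t}\{C_\omega(s,t)+\beta(s+\varsigma t)\},\qquad h(\beta)=\Lambda_1(\beta)-\Lambda_0(\beta).$$
The minimizer is unique and $C^1$ in $\beta$, and $\Lambda_\omega'$ is the value of $s+\varsigma t$ there.

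For the costs $c(\cdot-\bar{\mathsf e}_\omega)$ we would have $h(\beta)=\beta h_*/K$, because $\mathsf e_1\perp(1,\varsigma)$. For small $\delta_1$, $O'$ and $\ell$, it follows that $h'>0$ and that the range of $h$ contains $[h_*/2,2h_*]$. By Proposition A.1(b), the relation
$$h(\beta)\in\partial e(\rho),\qquad\rho\in\mathcal I,\tag{3}$$
defines a continuous nondecreasing function $\rho(\beta)$ from a compact interval onto $\mathcal I$. Fix such a pair $(\beta,\rho)$, and take $F_0,H_0,\psi_i$ from part (d) with $h=h(\beta)$.

**Step 3: a dual potential.** In this step, $O(\cdot)$ depends only on $G$. Since $\Lambda_0=-\beta^2(g_0+g_1+2|g|)/4+O(\beta)$, we may set
$$K_1=\frac{\beta^2}4(g_0+|g|),\qquad K_2=\psi_0-\Lambda_0-K_1=\frac{\beta^2}4(g_1+|g|)+O(\beta).$$
Define
$$F(s)=\min\{F_0(s),\ \beta s+K_1\},\qquad H(t)=\max\{H_0(t),\ -\varsigma\beta t-K_2\}.$$
For large $K$ we have $\beta>L$. Each function then switches branch exactly once, at a distance of order $K$ from the origin. We take $R$ larger than these distances.

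The function $C_\omega(s,t)+F(s)-H(t)$ is the minimum of four functions, one for each choice of branches.

- With $F_0$ and $H_0$, the minimum value is $\psi_\omega$.
- With both linear branches, it is $\Lambda_\omega+K_1+K_2$, which also equals $\psi_\omega$.
- With exactly one linear branch, it is $K_1-\beta^2g_0/4+O(\beta)$ or $K_2-\beta^2g_1/4+O(\beta)$. Both equal $\beta^2|g|/4+O(\beta)$, and so exceed $\psi_\omega$ for large $K$.

There are therefore two kinds of minimizers. At a *chain minimizer*, $F_0$ and $H_0$ are the only active branches. At the unique *exit minimizer*, only the linear branches are active. A tie between branches is impossible at a minimizer, since it would let a mixed choice attain $\psi_\omega$.

Similarly, $C_2(t,s)+H(t)-F(s)\ge C_2(t,s)+H_0(t)-F_0(s)\ge\psi_2$. Equality holds on the support of $\gamma_2$, whose coordinates are coordinates of chain minimizers. Every point of equality lies at distance $O(1)$ from the origin, where the linear branches are inactive.

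Let $\alpha=\beta\eta$. Define an $\alpha$-Lipschitz function by
$$f(z)=\eta^2H(z/\eta)\quad(z\le\ell),\qquad f(z)=\eta^2F((z-4\ell)/\eta)+\text{const}\quad(z\ge\ell).$$
Call the open set on which a linear branch is used *steep*. Call the interior of its complement *flat*. On the flat set, $|f'|\le L\eta<\alpha$.

For a sample point $X$, consider the problem
$$\min_{x\in\mathcal X}\{\|x-X\|^2+f(\pi_0(x))-f(\pi_1(x))\}.\tag{4}$$
Any $x$ that does as well as $X$ satisfies $\|x-X\|^2\le2\alpha$. Local Lipschitz continuity of $\pi$ then gives $\|x-X\|\le C\alpha$. By the choice of $R$, the minimizers of (4) for $X_0,X_1,X_2$ are exactly those just described.

For a free point $Z$, both scores $(u,v)$ of any minimizer lie in the steep set. The minimizer is unique, because it minimizes the strictly convex function $c_Z(u,v)+\alpha(\pm u-v)$. The minus sign applies to the exceptional point only.

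**Step 4: optimality and uniqueness.** Construct $Q$ as follows.

- Send mass from $X_0,X_1,X_2$ according to $n_2/N$ times the optimal chain plan of frequency $\rho$.
- Send the rest of the mass of $X_0$ and $X_1$ to their exit minimizers.
- Send every free point to its minimizer.

All destinations solve (4), and $\mathbb E_QM>r$.

Let $\Gamma_\omega(\beta)=4\ell+\eta\Lambda_\omega'(\beta)$ be the value of $u+\varsigma v$ at the exit minimizer. Let $\Gamma_Z(\beta)$ be the value of $\pm u-v$ at the destination of $Z$. Put
$$\Gamma(\beta,\rho)=\{n_0-n_2(1-\rho)\}\Gamma_0(\beta)+(n_1-n_2\rho)\Gamma_1(\beta)+\sum_Z\Gamma_Z(\beta).\tag{5}$$

The chain contributes equally to the two score laws. We pair the remaining $u$-values with the remaining $v$-values. If $g<0$, each destination pairs its own $u$ and $v$. If $g>0$, the same is done for the ordinary free points. The exit values of $u$ are then paired with the exceptional $v$, and the exceptional $u$ with the exit values of $v$.

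Every pair lies in one steep interval and satisfies $f(u)-f(v)=\alpha|u-v|$. The pairing has total cost $\Gamma/N$. Together with (1), this gives
$$\mathcal D(Q)=\Gamma/N,\qquad\mathbb E_Q[f(\pi_0)-f(\pi_1)]=\alpha\mathcal D(Q).$$

By (1), any $Q'$ with $\mathcal D(Q')\le\epsilon'$ has transport cost at least the sample mean of (4), minus $\alpha\epsilon'$. Our $Q$ attains this bound at $\epsilon'=\Gamma/N$. So $Q$ is a projection for the tolerance $\Gamma/N$, and $-\alpha$ is a subgradient of $\epsilon\mapsto\mathcal R_{r,\epsilon}$ there.

Any other optimal transport must use only minimizers of (4), and must attain equality in (1). Its two score laws therefore agree on the flat set. The mass arriving there forms $n_2/N$ times a chain plan, of some frequency $\rho'$. By Proposition A.1(d), this plan costs $e(\rho)+h(\beta)(\rho'-\rho)$. Strict convexity forces $\rho'=\rho$, and part (a) identifies the plan. Hence $Q$ is the unique projection.

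**Step 5: positive measure.** Strict convexity of the local costs gives $\Gamma_\omega'<0$ and $\Gamma_Z'<0$. Moreover, $\partial_\rho\Gamma=-n_2\eta h'(\beta)<0$. Thus $\beta\mapsto\Gamma(\beta,\rho(\beta))$ is continuous and strictly decreasing, and
$$n_2|\rho(\beta)-\rho(\beta')|\le C\,|\Gamma(\beta,\rho(\beta))-\Gamma(\beta',\rho(\beta'))|.\tag{6}$$
Here $C$ may depend on all the constants chosen above.

Now take $n_0=n_1=n_2=1$ and $\ell=N\epsilon/(N-\varsigma)$. Since $\ell\le2\epsilon$, this choice is admissible for all $\epsilon$ below a threshold that does not depend on $N$.

Use local coordinates near $x_*$ whose first two entries are the scores. Let $\tau$ be the second score of the first free point, with $|\tau-2\ell|\le\ell/8$. Restrict all other scores of free points to within $\eta$ of their central values. Then
$$\Gamma=N\epsilon-(\tau-2\ell)+O(NR\eta),\qquad\partial_\tau\Gamma=-1+O(\alpha).$$
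The second estimate follows from the first-order condition $x=Z-\frac\alpha2D(\pm\pi_0-\pi_1)(x)$.

Take $\eta$ small, and fix every coordinate of the sample except $\tau$. Relation (3) does not involve $\tau$. For each $\beta$, exactly one value $\tau(\beta)$ gives $\Gamma=N\epsilon$. By (6),
$$|\rho(\beta)-\rho(\beta')|\le C|\tau(\beta)-\tau(\beta')|.$$
So $\rho$ is a Lipschitz function of $\tau$, with range $\mathcal I$. Lipschitz functions map null sets to null sets. Hence the values of $\tau$ that give irrational $\rho$ have positive measure.

The functions $e$, $h$ and $\Gamma$ depend continuously on the sample. The samples obtained above therefore form a coordinate projection of a Borel set, which is Lebesgue measurable. Fubini's theorem shows that this set has positive measure.

For each such sample, Proposition A.1(a) makes the chain a Cantor measure of mass $2/N$. The two exits and the $N-3$ free points supply the atoms. ∎

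### A.2. A Useful Lemma and the Proof of Proposition A.1

Since $g_0+g_1>2|g|$, there are $\lambda\in(-1,1)$ and $\bar g>0$ with $\bar g\lambda=g$ and $\bar g(1+\lambda^2)=g_0+g_1$. Put
$$\kappa=\frac1{\bar g(1-\lambda^2)},\qquad\mu=\kappa(\bar g-g_1).$$
Then $1-\mu=\kappa(\bar g-g_0)$. Since $(\bar g-g_0)(\bar g-g_1)=\det G>0$, we have $0<\mu<1$.

**Lemma A.1 (Quadratic Chains).** *Let $(U_n,V_n,z_n)_{n\in\mathbb Z}$ be stationary, with $U_n,V_n$ bounded and $z_n$ square integrable. Put $A_n=V_n-\lambda U_n$, $B_n=U_n-\lambda V_n$, and*
$$p_n=\sum_{j\ge1}\lambda^{j-1}A_{n-j},\qquad q_n=\sum_{j\ge0}\lambda^jB_{n+j},\qquad z_n^\circ=\mu p_n+(1-\mu)q_n .$$
*Then*
$$\mathbb E\,c(z_0-U_0,z_1-V_0)=\kappa\,\mathbb E[U_0^2+V_0^2-2\lambda U_0V_0-2p_0B_0]+\mathbb E\,c(z_0-z_0^\circ,z_1-z_1^\circ).$$

*Proof.* Let $d_n=U_n-V_{n-1}$ and $\zeta_n=\kappa(q_n-p_n)=\kappa\sum_j\lambda^{|j|}d_{n+j}$. The recursions $p_{n+1}=\lambda p_n+A_n$ and $q_n=B_n+\lambda q_{n+1}$ give
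$$(z_n^\circ-U_n,\ z_{n+1}^\circ-V_n)^T=G\,(-\zeta_n,\ \zeta_{n+1})^T.$$
Expand $c$ around $z^\circ$. With $w=z-z^\circ$, the cross term is $2\mathbb E[\zeta_1w_1-\zeta_0w_0]=0$. The cost at $z^\circ$ is
$$\mathbb E[\zeta_0d_0]=\kappa\sum_j\lambda^{|j|}\mathbb E[d_0d_j].$$
Collect the products of $U$ and $V$ in this sum by their lag. Lag zero contributes $\mathbb E[U_0^2+V_0^2-2\lambda U_0V_0]$. Lag $j\ge1$ contributes $-2\lambda^{j-1}\mathbb E[A_0B_j]$. ∎

*Proof of Proposition A.1.* Consider a $\delta$-quadratic triple with $\delta$ small. All constants depend only on $G$.

**Step 1: reduction to words.** Gluing along common marginals represents any chain plan by a stationary sequence $(\omega_j,s_j,t_j)$. On $\{\omega_j=i\}$, the pair $(s_j,t_j)$ has law $\gamma_i$, and $(t_j,s_{j+1})$ has law $\gamma_2$. Conversely, every stationary sequence gives a plan.

For a word $\omega\in\{0,1\}^{\mathbb Z}$, consider the equations
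$$\begin{aligned}\partial_2C_2(t_{j-1},s_j)+\partial_1C_{\omega_j}(s_j,t_j)&=0,\\ \partial_2C_{\omega_j}(s_j,t_j)+\partial_1C_2(t_j,s_{j+1})&=0.\end{aligned}\tag{7}$$
They are strictly diagonally dominant, because $g_0+g_1>2|g|$. Solving each equation for its middle variable defines a contraction on bounded sequences. So (7) has a unique bounded solution $z(\omega)$, which lies within $C\delta$ of the solution $z^\circ(\omega)$ for $\delta=0$. If two words agree on $|j|\le n$, their values of $(s_0,t_0,s_1)$ differ by at most $C\vartheta^n$, for some $\vartheta<1$.

Given a stationary word, $z(\omega)$ is the unique optimal choice of positions. Indeed, the costs are strictly convex, and (7) makes the expected first-order term vanish. Hence $e(\rho)$ is the minimum, over stationary words of density $\rho$, of the mean of the continuous function
$$\Phi(\omega)=C_{\omega_0}(s_0,t_0)+C_2(t_0,s_1),$$
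evaluated at $z(\omega)$. The minimum is attained by compactness.

For $\delta=0$, apply Lemma A.1 to the data $\dots,\omega_j\mathsf e_1,0,\omega_{j+1}\mathsf e_1,0,\dots$, shifted by a random parity. It gives
$$\mathbb E\Phi=h_*\mathbb E\omega_0+J\sum_{k\ge1}\lambda^{2k}\,\mathbb E[\omega_0\omega_k],\tag{8}$$
where $h_*=2\kappa(1+|\lambda|)$ and $J=2\kappa(1+|\lambda|)^2/|\lambda|$. It also gives the positions:
$$\frac{s_0^\circ}{1+|\lambda|}=(1-\mu)\sum_{k\ge0}\lambda^{2k}\omega_k-\mu\sum_{k\ge1}|\lambda|^{2k-1}\omega_{-k},$$
$$\frac{-\varsigma t_0^\circ}{1+|\lambda|}=\mu\sum_{k\ge0}\lambda^{2k}\omega_{-k}-(1-\mu)\sum_{k\ge1}|\lambda|^{2k-1}\omega_k .$$

Call a word *sparse* if its ones are more than $m$ apart. For sparse words, the first expression is at least $1-\mu-C\lambda^{2m}$ when $\omega_0=1$. It is at most $(1-\mu)\lambda^2+C\lambda^{2m}$ when $\omega_0=0$. The second behaves in the same way, with $\mu$ in place of $1-\mu$. Fix $m$ large. For small $\delta$ we obtain the following separation property.

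(S) *Among sparse words, all values of $s_0$ with $\omega_0=1$ exceed all values with $\omega_0=0$ by a fixed margin. The same holds for $-\varsigma t_0$.*

**Step 2: slopes.** Let $\bar\rho=1/(2n_*)$, with $n_*$ a large integer. Formula (8) holds up to an error $C\delta$. Using the zero word and the periodic word with a single one in every $n_*$ places, we get
$$e(\rho)\ge h_*\rho-C\delta,\qquad e(0)\le C\delta,\qquad e(1/n_*)\le(h_*+C\lambda^{2n_*})/n_*+C\delta .$$
Let $h\in\partial e(\rho)$ with $0<\rho\le\bar\rho$. Comparison with secants gives
$$h\le h_*+C\lambda^{2n_*}+Cn_*\delta .$$
If $\rho\in\mathcal I$, it also gives $h\ge h_*-Cn_*\delta$. Choose $n_*$ large and then $\delta_0$ small. We obtain the slope bounds in (b), as well as $h\le h_*+J\lambda^{2m}/2$.

**Step 3: optimal words are sparse.** Take an optimal stationary word of density $\rho\in(0,\bar\rho]$. Form $\omega'$ by changing to zero every one that is followed by another within $m$ places. Let $\varpi$ be the density of these changes. Give $\omega'$ the positions
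$$z'=z(\omega)-z^\circ(\omega)+z^\circ(\omega').$$
The last term in Lemma A.1 is unchanged. By (8), the quadratic part of the cost therefore falls by at least $(h_*+J\lambda^{2m})\varpi$.

Each coordinate of $z'-z(\omega)$ has mean absolute value at most $C\varpi$. So the terms $\phi_i$ change the cost by at most $C\delta\varpi$. It follows that
$$e(\rho)-h\varpi\le e(\rho-\varpi)\le e(\rho)-(h_*+J\lambda^{2m}-C\delta)\varpi .$$
For small $\delta_0$, this forces $\varpi=0$.

**Step 4: optimal plans are rotations.** Each $C_i$ has a negative mixed derivative in the variables $s$ and $\varsigma t$. In an optimal plan, each $\gamma_i$ is therefore the increasing coupling of its marginals in these variables.

Let $\mathsf s$ and $\mathsf t$ be the quantile functions of $s$ and $\varsigma t$. By (S), $\gamma_1$ joins the top fraction $\rho$ of the law of $s$ to the bottom fraction $\rho$ of the law of $\varsigma t$. So the plan is represented by
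$$\xi_j=\xi+j\rho\bmod1,\quad\omega_j=\mathbf 1\{\xi_j\ge1-\rho\},\quad s_j=\mathsf s(\xi_j),\quad\varsigma t_j=\mathsf t(\xi_{j+1}),\tag{9}$$
where $\xi$ is uniform on $[0,1)$. By Step 1, these positions equal $z(\omega)$ almost surely. This proves uniqueness and boundedness. It also gives finite support for rational $\rho$.

Let $\rho$ be irrational, and suppose that $\mathsf s$ is constant on an open interval $T$. By (S), $1-\rho\notin T$. Both terms of the first equation in (7) are then nonincreasing in $\xi\in T$, so both are constant. As the mixed derivatives are nonzero, $\mathsf t$ is constant on $T+\rho$.

In the same way, suppose that $\mathsf t$ is constant on an open interval. By (S), that interval omits $\rho$. The second equation in (7) then makes $\mathsf s$ constant on it.

An atom of either marginal would thus produce an interval whose translates by all positive multiples of $\rho$ omit $1-\rho$. This is impossible, so the plan has no atoms.

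The word $(\omega_j)_{|j|\le n}$ in (9) is constant on the arcs cut out by the points $-j\rho$, for $-n\le j\le n+1$. Each support is therefore covered by $2n+2$ sets of diameter $C\vartheta^n$. It has dimension zero, and so is totally disconnected. It has no isolated point because there are no atoms. This proves (a).

Suppose that $e$ were affine on a subinterval of $(0,\bar\rho)$. Averaging the plans for a rational and an irrational frequency would give an optimal plan with irrational frequency and with atoms. This contradicts (a), and completes the proof of (b).

**Step 5: the staircase.** Write $\Phi=\sum_{n\ge1}\Phi_n$, where $\Phi_n$ depends on $(\omega_j)_{|j|\le n}$ and $|\Phi_n|\le C\vartheta^n$.

As $\rho$ varies, the endpoints of the arcs above move at speed at most $n+1$. They collide only at rationals with denominator at most $2n+1$. So the mean of $\Phi_n$ under (9) is continuous and piecewise affine in $\rho$. It has $O(n^2)$ corners, and its slopes are $O(n^2\vartheta^n)$.

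Its second derivative is thus an atomic measure on those rationals, of total variation $O(n^4\vartheta^n)$. Summing over $n$ and enlarging $\vartheta$ proves (c).

**Step 6: the potentials.** Let $\tilde C_i(y)=\inf_{y'}\{C_i(y')+L\|y-y'\|\}$. This function is convex, $L$-Lipschitz and at most $C_i$. For large $L$, it equals $C_i$ near all positions that occur in the solutions $z(\omega)$.

Put $\psi=e(\rho)-h\rho$. Form a directed graph on two copies of $\mathbb R$, with the following edges:

- edges $s\to t$ of length $\tilde C_\omega(s,t)-\psi-h\omega$, for $\omega=0,1$;
- edges $t\to s$ of length $\tilde C_2(t,s)$.

Consider a cycle whose word has length $k$ and density $\rho'$. Its length is convex in the positions, and the periodic solution of (7) is a critical point. So its length is at least $k\{e(\rho')-\psi-h\rho'\}\ge0$.

Let $F_0(s)$ and $H_0(t)$ be the infima of the lengths of nonempty walks from the vertex $s=0$ to $s$ and to $t$. They are finite because no cycle is negative. They are $L$-Lipschitz because the edge lengths are.

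Extending a walk by one edge gives the inequalities in (d), with constants $\psi$, $\psi+h$ and $0$. Integration against the optimal plan leaves no slack, so equality holds on its supports. Finally, subtract $F_0(0)$ and $H_0(0)$ and adjust the constants. ∎

### A.3. Proof of Theorem 3.2

Use the open set of samples from Step 1 of Section A.1, with all multiplicities equal to one. The map $\beta\mapsto\epsilon=\Gamma(\beta,\rho(\beta))/N$ is a homeomorphism onto an interval. By (6), $\rho$ is a Lipschitz function of $\epsilon$ with range $\mathcal I$. So $\rho$ is irrational on a set of interior tolerances of positive measure.

Suppose that $\mathcal R_{r,\epsilon}$ is $C^2$ on an open interval around one of them. On that interval, $\beta=-\eta^{-1}\partial_\epsilon\mathcal R_{r,\epsilon}$ is $C^1$. Solving the affine equation (5) for $\rho$ shows that $\rho$ is $C^1$ as well.

By Proposition A.1(c), the jump intervals of $e'$ fill the range of $\partial e$ up to a null set. Hence $\rho$ is locally constant on a dense open set. Being $C^1$, it is constant on the interval.

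But $e$ is differentiable at irrational points. By (3), an irrational frequency corresponds to a single $\beta$, and so to a single $\epsilon$. This is a contradiction. ∎

### A.4. Proof of Theorem 3.3

Fix $X_0,X_1,X_2$ as in Section A.1. Let $\nu$ be the law of a free point whose coordinate $\tau$ is uniform on its interval and whose other coordinates are fixed. Put
$$P=\tfrac13\delta_{X_0}+\tfrac13\delta_{X_1}+\tfrac16\delta_{X_2}+\tfrac16\nu .$$
For fixed $(\beta,\rho)$, the quantity (5) is a sum of $N$ bounded i.i.d. variables. Choose a quadratic irrational $\rho_0=\rho(\beta_0)$ in the interior of $\mathcal I$. Set $\epsilon=\mathbb E\,\Gamma(\beta_0,\rho_0)/N$, which does not depend on $N$.

Choose $\beta_\pm$ with $\rho(\beta_\pm)=\rho_0\pm N^{-1/3}$. At these two parameters, the means of $\Gamma$ lie on opposite sides of $N\epsilon$, at distance at least $N^{2/3}/C$. By Hoeffding's inequality, the following hold outside events of summable probability:

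- $n_0,n_1\ge n_2\ge1$, and the sample contains a free point;
- $\Gamma(\beta,\rho(\beta))=N\epsilon$ for some $\beta$ with $|\rho(\beta)-\rho_0|\le N^{-1/3}$.

Step 4 of Section A.1 then identifies the unique projection.

Since $\rho_0$ is badly approximable, every rational $\rho$ in this window has denominator at least $N^{1/6}/C$. For such a $\rho$, let $m_\rho=e''(\{\rho\})$. The parameters $\beta$ that satisfy (3) form a deterministic interval of length at most $Cm_\rho$. Fix a point $\beta_\rho$ in it.

If the projection has frequency $\rho$, then
$$|\Gamma(\beta_\rho,\rho)-N\epsilon|\le CNm_\rho .$$
Condition on everything except the coordinate $\tau$ of the first free point. Since $|\partial_\tau\Gamma|\ge1/2$, this event has probability at most $CNm_\rho$.

By Proposition A.1(c), the sum over the rationals in the window is at most $CN\vartheta^{N^{1/6}/C}$. This is summable in $N$. The Borel–Cantelli lemma shows that, almost surely, the frequency is irrational for all large $N$. The Cantor component has mass $2n_2/N\to1/3$. ∎

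### A.5. Proof of Theorem 3.4

A minimizing sequence in (P) has bounded second moments. Along a weakly convergent subsequence, disparity and utility converge, and the cost is lower semicontinuous. So a projection exists.

We use the theorem of Richter (1957). Given a finite measure and finitely many integrable functions, there is a finitely supported measure with the same integrals. Its atoms may be chosen in any prescribed set of full measure.

**Proof of (ii).** Split $x$ orthogonally into its two logit directions and the remaining component. Cost, utility and disparity depend only on the three componentwise couplings. Any three such couplings can be realized over either sample, by drawing the components independently given the sample point. This preserves finite support. It is therefore enough to treat the sorted sample.

For that sample, replace both logit couplings by quantile couplings driven by one uniform variable. The cost does not increase, and now $\mathbb E|\pi_1-\pi_0|=\mathcal D(Q)$. Thus (P) has the same value as the problem with the stronger constraint $\mathbb E|\pi_1-\pi_0|\le\epsilon$, and the two problems share a minimizer.

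Richter's theorem, applied at each sample point, makes this minimizer finitely supported. Under the additional hypotheses, $\delta_{x_*}$ is strictly feasible, and Lagrange duality gives (2).

**Proof of (i).** By (ii), we may assume $\theta_0^T\theta_1\ne0$. Let $G$ now be the Gram matrix of $\theta_0,\theta_1$, so that $\lambda\ne0$.

Glue an optimal transport to an optimal $\mathcal W_1$ coupling of its two score laws. This gives a stationary sequence $(i_n,X_n')$ of sample labels and destinations, with
$$\mathbb E|\pi_1(X_0')-\pi_0(X_1')|=\mathcal D(Q).$$
Call $n$ a *break* if $\pi_1(X_{n-1}')\ne\pi_0(X_n')$. By recurrence, a trajectory almost surely has either no breaks or infinitely many in both directions.

**Step 1: trajectories with breaks.** Mark each break by the first rational, in a fixed enumeration, that lies between its two scores. The breaks cut the trajectory into finite blocks. The *type* of a block consists of its labels and its two marks $\tau,\tau'$. There are countably many types.

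For each type, apply Richter's theorem to the law of a block $(x_1,\dots,x_k)$ of that type starting at time zero. Choose the atoms among blocks whose internal scores match. Preserve mass, total cost, total utility, and the integral of
$$|\pi_0(x_1)-\tau|+|\pi_1(x_k)-\tau'|.$$
These last integrals sum, over all types, to $\mathcal D(Q)$.

Internal scores cancel within each block. By stationarity, left marks and right marks have the same distribution. The trajectories without breaks contribute equally to both score laws. So the triangle inequality bounds the new disparity by $\mathcal D(Q)$. The result is again a projection, and its part with breaks is purely atomic.

**Step 2: trajectories without breaks.** If this event has positive probability, condition on it. Let $w$ be the law of the label, and discard labels of weight zero. Call a transport *balanced* if its two destination logits have the same law. Ours is optimal among balanced transports with label law $w$ and the same destination mean $\bar x$.

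Translate the sample so that its $w$-mean is $\bar x$. This changes the costs of all those transports by one constant. A balanced transport with another mean can be translated to have mean $\bar x$. It remains balanced, and its cost strictly falls.

Our transport is therefore optimal among all balanced transports of the translated sample. Every other optimal one has mean $\bar x$ and may be substituted for it.

Optimal displacements lie in the span of $\theta_0,\theta_1$, so their cost is $c$ applied to the change in logits. By Lemma A.1, the optimal balanced transports come from the stationary label sequences with marginal $w$ that maximize $\mathbb E[p_0B_{i_0}]$. Their destination logits are $(z_0^\circ,z_1^\circ)$. Here $A_i$ and $B_i$ denote the values attached to label $i$.

**Step 3: $p_0$ and $q_0$ are comonotone.** The maximal value is concave in $w$. So there are constants $\psi_i$ such that $\mathbb E[p_0B_{i_0}-\psi_{i_0}]\le0$ for every stationary label sequence, with equality for ours. Define
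$$\Psi(p)=\sup\sum_{j=0}^{n-1}(\tilde p_jB_{k_j}-\psi_{k_j}),\qquad\tilde p_0=p,\quad\tilde p_{j+1}=\lambda\tilde p_j+A_{k_j},$$
where the supremum is over all finite words $(k_0,\dots,k_{n-1})$.

Each sum is affine in $p$ with bounded slope. It is nonpositive at the periodic point of its word, and these periodic points are bounded. Hence $\Psi$ is finite, convex and Lipschitz. It satisfies
$$\Psi(p)\ge pB_i-\psi_i+\Psi(\lambda p+A_i).$$
Taking expectations shows that equality holds almost surely along our sequence. Iterating from $p$ and from $p_0$, and passing to the limit, gives
$$\Psi(p)-\Psi(p_0)\ge q_0(p-p_0).$$
Thus $q_0\in\partial\Psi(p_0)$ almost surely, which proves the claim.

**Step 4: atoms.** Let $S$ be the closure of the set of atoms of $p_0$ under the maps $p\mapsto\lambda p+A_i$ and their inverses. It is countable, and the event $\{p_0\in S\}$ is shift invariant.

On this event, replace $(p_n,i_n)$ by the stationary Markov chain with the same two-step law. In each communicating class, cut this countable chain at its returns to one state. This writes the law of $(p_0,i_0)$ as a countable mixture of laws of periodic sequences.

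Along each periodic sequence, the recursion for $p_n$ has a unique bounded solution. The replacement therefore preserves the label weights and $\mathbb E[p_0B_{i_0}]$. It makes this part of the projection purely atomic.

On what remains, treat the atoms of $q_0$ in the same way. For this, reverse time and use $\mathbb E[p_0B_{i_0}]=\mathbb E[A_{i_0}q_1]$, which holds on every invariant event.

**Step 5: entropy.** If any mass is left, condition on it. Now $p_0$ and $q_0$ are non-atomic and comonotone, so each determines the other almost surely.

For a bounded variable $W$, let $\mathrm{Ent}_b(W)$ be the Shannon entropy of $\lfloor W/b+\tau\rfloor$, averaged over $\tau\in[0,1]$. This quantity is invariant under translation and reflection of $W$. Write $\mathrm{MI}$ for mutual information. Conditional label probabilities on grids of vanishing mesh converge in $L^1$, so
$$\mathrm{Ent}_b(W)-\mathrm{Ent}_b(W\mid i_0)\to\mathrm{MI}(i_0;W)\qquad(b\to0).$$

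Since $p_1=\lambda p_0+A_{i_0}$, we have $\mathrm{Ent}_{|\lambda|b}(p_1\mid i_0)=\mathrm{Ent}_b(p_0\mid i_0)$. By stationarity,
$$\mathrm{Ent}_{|\lambda|b}(p_0)-\mathrm{Ent}_b(p_0)\to\chi:=\mathrm{MI}(i_0;p_1)-\mathrm{MI}(i_0;p_0).$$
Likewise, $q_0=B_{i_0}+\lambda q_1$ gives
$$\mathrm{Ent}_{|\lambda|b}(q_0)-\mathrm{Ent}_b(q_0)\to\mathrm{MI}(i_0;q_0)-\mathrm{MI}(i_0;q_1)=-\chi .$$

Sum these relations along $b=|\lambda|^n$. Entropies are nonnegative, so $\chi\ge0$ and $-\chi\ge0$. Hence $\chi=0$. There are consequently planar grids of mesh $|\lambda|^n$ on which $(p_0,q_0)$ has entropy $o(n)$.

Choose $n_k\to\infty$ so that this entropy is at most $4^{-k}n_k$. By Markov's inequality, some $\exp(2^{-k}n_k)$ or fewer cells carry probability at least $1-2^{-k}$. By the Borel–Cantelli lemma, $(p_0,q_0)$ almost surely lies in these cells for all large $k$. The set of points with that property has Hausdorff dimension zero.

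Finally, $X_0'$ is one of finitely many affine functions of $(p_0,q_0)$. This part of the projection is therefore concentrated on a set of dimension zero. All other parts are purely atomic, which completes the proof. ∎
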